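# Stability of effective scenarios in distributionally robust convex programs with random scenario data

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario of a distributionally robust stochastic program is effective if forcing its probability to zero lowers the optimal value. This classification can be very fragile. With four scenarios and bounded linear costs, it can reverse any number of times as the level of robustness grows, and a nearly optimal solution can report it wrongly. We show that one random parameter per scenario limits both effects, at a rate set by the number $m$ of decision variables rather than by the number of scenarios. We treat convex problems with finitely many scenarios and $\phi$-divergence or optimal transport ambiguity sets. The parameters, such as cost offsets or sampled demands, are independent and have hazard rate at most $1/\sigma$. They enter the costs convexly, raise them at a rate between two positive constants, and do not affect the ambiguity set. In expectation, $\varepsilon$-optimal distributions of the adversary then misclassify nominal probability $O(\sqrt{m\varepsilon/\sigma})$. Over an interval of levels, the average scenario reverses $O(\sqrt{m\Delta/\sigma})$ times, where $\Delta$ bounds the price of robustness. Both counts disregard positive probabilities below a fixed fraction of the nominal ones. We prove that the second bound is optimal up to a constant and fails without such a threshold.

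**Keywords** Distributionally robust optimization · Effective scenarios · Sensitivity analysis · Smoothed analysis

**Mathematics Subject Classification** 90C15 · 90C31 · 90C47

## 1 Introduction

A distributionally robust model yields a decision and also an explanation of it, namely the scenarios that the decision guards against. A decision maker may use this explanation to direct data collection or to reduce the model. Such uses presuppose that the explanation is stable, since the model is solved only to a tolerance and its level of robustness is a matter of judgment.

To fix ideas, let $\Omega=\{1,\dots,n\}$ be a set of scenarios with nominal distribution $\mathbf q$, and let $\mathbb X\subset\mathbb R^m$ be nonempty, convex and compact. We study the distributionally robust stochastic program

$$
v(\gamma):=\min_{x\in\mathbb X}\ \max_{\mathbf p\in\mathcal P_\gamma}\ \sum_{\omega\in\Omega}p_\omega h_\omega(x,b_\omega). \tag{DRSP}
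$$

Here $h_\omega$ is a convex cost and $b_\omega$ is a real parameter of scenario $\omega$, known when the problem is solved. The ambiguity set $\mathcal P_\gamma$ consists of the probability vectors with $D(\mathbf p)\le\gamma$, where $D$ is a convex measure of discrepancy from $\mathbf q$. We write DRSP-V when $D$ is the total variation distance $\frac12\|\mathbf p-\mathbf q\|_1$. Two-stage linear programs with recourse are included, and $m$ then counts only first-stage variables. We refer to [11] for a survey.

Rahimian, Bayraksan and Homem-de-Mello [16] introduced effective scenarios. For DRSP-V they gave conditions that classify many scenarios from an exact optimal solution. They also examined whether the effective sets are nested in $\gamma$. This held on their test problems with a coarse grid of levels, but failed in small examples and on finer grids. They left open when monotone behavior can be expected. Related work treats newsvendor models [17], multistage problems [18], and scenario reduction for the Conditional Value-at-Risk [3].

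Two questions underlie the use of this notion. How accurately must the problem be solved to identify its effective scenarios? And how far from nested can the effective sets be? For arbitrary data, the dimension and the range of the costs give no bound for either (Example 1). We answer both questions when the $b_\omega$ are random, either because the scenarios are sampled or because their costs are measured with noise.

Several lines of work are close to ours. Perturbation theory [6] derives stability of solutions from growth conditions, which hold generically for semialgebraic problems [8]. Regularization paths can have exponentially many pieces [9]. Bounds for random data are known for particular piecewise linear paths, such as regression quantiles [15] and the Lasso [12], the latter in the smoothed model of [22]. Paths between nominal and robust solutions are used heuristically in [13].

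The closest techniques are the winner gap estimates of [5] and the analysis of perturbed leaders in online learning [10, 23]. We take the hazard rate condition from [1]. These arguments treat one perturbed coordinate at a time. Applied directly to (DRSP), they give a factor $\sqrt n$, which is uninformative for large scenario sets. Our main step replaces $n$ by $O(m)$ for arbitrary convex costs. It uses the classical decomposition into elementary vectors [19] and resembles the exchange arguments of discrete convex analysis [14]. We know of no earlier bounds of this kind for general convex recourse.

Our contributions, under the assumptions of Sect. 3, are the following.

(i) We bound the classification error uniformly over all $\varepsilon$-optimal distributions of the adversary (Theorem 1).

(ii) We show that almost surely, at all levels at once, a set is effective exactly when it contains an effective scenario (Theorem 2).

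(iii) We bound the expected number of reversals between being ineffective and carrying a given share of the nominal probability (Theorem 3).

(iv) For additive noise, we show that this bound is optimal jointly in the dimension, the noise level and the share (Theorem 4).

Section 2 gives an example and the definitions, and Sect. 3 describes the model. Section 4 states and proves the main results, except for the lower bound, whose proof is in the Appendix. Section 5 applies them to capacity expansion, and Sect. 6 concludes.

## 2 Effective scenarios and least favorable distributions

Following [16], the *assessment problem* of $\mathcal F\subset\Omega$ is (DRSP) with the additional constraints $p_\omega=0$, $\omega\in\mathcal F$. Its value is $-\infty$ if no such $\mathbf p$ is feasible. The set $\mathcal F$ is *effective* at level $\gamma$ if this value is below $v(\gamma)$, and *ineffective* otherwise. A scenario is effective if its singleton is.

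Define

$$
G(\mathbf p):=\min_{x\in\mathbb X}\sum_\omega p_\omega h_\omega(x,b_\omega).
$$

The minimax theorem [21] gives $v(\gamma)=\max_{\mathcal P_\gamma}G$. For $\varepsilon\ge0$ let

$$
\mathcal P^*_\gamma(\varepsilon):=\{\mathbf p\in\mathcal P_\gamma: G(\mathbf p)\ge v(\gamma)-\varepsilon\}.
$$

We call the members of $\mathcal P^*_\gamma:=\mathcal P^*_\gamma(0)$ *least favorable*. Each is a worst-case distribution for every optimal decision, but the converse can fail.

### 2.1 Motivating example

**Example 1** Consider DRSP-V with $\mathbf q=(\frac14,\frac14,\frac12,0)$ and costs $h_\omega=x_\omega$. Fix $K\ge3$. For $j=1,\dots,K$ put $\gamma_j=\frac12+\frac j{4K}$ and

$$
\mathbf p^j=\begin{cases}(\frac14,\,0,\,\frac34-\gamma_j,\,\gamma_j),& j\text{ odd},\\[2pt] (0,\,\frac14,\,\frac34-\gamma_j,\,\gamma_j),& j\text{ even}.\end{cases}
$$

Let $\mathbb X=\{x\in[0,1]^4:\ \mathbf p^j\cdot x\ge\gamma_j-\gamma_j^2/2\ \text{ for all }j\}$.

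The point $x^j=(\gamma_j^2/2)\mathbf 1+(1-\gamma_j)\mathbf e_4$ is interior to the cube and satisfies constraint $l$ with slack $(\gamma_l-\gamma_j)^2/2$. Its worst-case cost at level $\gamma_j$ is $\gamma_j-\gamma_j^2/2\le G(\mathbf p^j)$. Hence $x^j$ is optimal and $\mathbf p^j$ is least favorable. Any least favorable distribution is an inner normal of $\mathbb X$ at $x^j$, where only constraint $j$ is active. So $\mathbf p^j$ is the only one.

By Proposition 1 below, scenarios 1 and 2 exchange their status $K-1$ times. Moreover, for $1<j<K$ the midpoint of $\mathbf p^{j-1}$ and $\mathbf p^{j+1}$ lies in $\mathcal P^*_{\gamma_j}(1/(32K^2))$, and its support misclassifies both scenarios. □

### 2.2 Definition and properties

**Proposition 1** *A set $\mathcal F$ is ineffective at level $\gamma$ if and only if some $\mathbf p\in\mathcal P_\gamma^*$ vanishes on $\mathcal F$.*

*Proof* By the minimax theorem, the assessment problem has value $\max\{G(\mathbf p):\mathbf p\in\mathcal P_\gamma,\ p_\omega=0\text{ on }\mathcal F\}$. □

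This accounts for Example 1 of [16], where the misleading worst-case distribution is not least favorable. We now define the two quantities to be bounded. Write $\mathbb Q(\mathcal F)=\sum_{\omega\in\mathcal F}q_\omega$, and fix a threshold $\eta\in(0,1]$.

**Definition 1** The *conflict set* $\mathcal C_\eta(\mathbf p,\mathbf p')$ consists of the scenarios $\omega$ with $q_\omega>0$ to which one of $\mathbf p,\mathbf p'$ gives probability zero and the other gives at least $\eta q_\omega$.

**Definition 2** A scenario $\omega$ is *$\eta$-effective* at level $\gamma$ if it is effective and $p_\omega\ge\eta q_\omega$ for some $\mathbf p\in\mathcal P_\gamma^*$. Its *number of reversals* on an interval $\Gamma$, denoted $N_\omega(\eta)$, is the supremum of the $N$ for which $\omega$ is alternately ineffective and $\eta$-effective at $N+1$ increasing levels in $\Gamma$. We set $N_\omega(\eta)=0$ if there are no such levels or if $q_\omega=0$.

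Nested effective sets would give $N_\omega(\eta)\le1$ for every scenario.

## 3 DRSP with random scenario data

### 3.1 Ambiguity sets

Throughout, the discrepancy has the form

$$
D(\mathbf p)=\sum_\omega\phi_\omega(p_\omega)+\min_{\pi\in\Pi(\mathbf q,\mathbf p)}\langle C,\pi\rangle+\psi(A\mathbf p). \tag{1}
$$

The functions $\phi_\omega:[0,1]\to[0,\infty]$ and $\psi:\mathbb R^k\to[0,\infty]$ are convex and lower semicontinuous, with $\phi_\omega(q_\omega)=0$ and $\psi(A\mathbf q)=0$. The matrix $A$ is $k\times n$. The set $\Pi(\mathbf q,\mathbf p)$ consists of the nonnegative matrices with row sums $\mathbf q$ and column sums $\mathbf p$. The matrix $C$ is nonnegative with zero diagonal.

Any of the three terms may be absent. The first covers all $\phi$-divergences [4], including total variation. The second covers Wasserstein balls on $\Omega$. The third imposes convex restrictions on $k$ moments, and we take $k=0$ without it. We put

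$$
\kappa:=2(m+k+2).
$$

The value $v$ is concave and nondecreasing on $[0,\infty)$. It is upper semicontinuous by compactness, and hence continuous.

### 3.2 Scenario data

Only $\mathbf b=(b_\omega)$ is random. In particular, $D$ does not depend on $\mathbf b$. Other random data can be handled by conditioning on them.

**Assumption 1** Each $h_\omega$ is finite and jointly convex on an open convex set containing $\mathbb X\times\mathbb R$. For $x\in\mathbb X$, the function $h_\omega(x,\cdot)$ is nondecreasing and 1-Lipschitz. There are $\theta\in(0,1]$ and open intervals $I_\omega$, with $b_\omega\in I_\omega$ almost surely, such that $h_\omega(x,\cdot)$ has slope at least $\theta$ on $I_\omega$ for all $x\in\mathbb X$.

The Lipschitz constant only fixes the unit of $b_\omega$. *Additive noise*, meaning $h_\omega(x,b_\omega)=\bar h_\omega(x)+b_\omega$ with any convex $\bar h_\omega$, has $\theta=1$. A right-hand side of a linear recourse problem also enters the cost convexly. In that case $\theta$ is the ratio of its smallest to its largest marginal cost.

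**Assumption 2** The $b_\omega$ are independent. For some $\sigma>0$, they have densities satisfying

$$
f_\omega(t)\le\frac1\sigma\Big(\Pr\{b_\omega>t\}+\frac1n\Big),\qquad t\in\mathbb R.
$$

This holds if the hazard rates are at most $1/\sigma$, as for exponential, Laplace and logistic variables of scale $\sigma$. Normal variables with standard deviation $s$ satisfy it with $\sigma=s/(1+\sqrt{2\ln n})$. Indeed, the standard normal hazard rate at $t$ is at most $1+t_+$, and the density is below $1/n$ for $t>\sqrt{2\ln n}$.

For an interval of levels $\Gamma=[\underline\gamma,\overline\gamma]$ of length $|\Gamma|>0$, define

$$
\Delta:=|\Gamma|\,\big(\mathbb E\,v'_+(\underline\gamma)^2\big)^{1/2}, \tag{2}
$$

where $v'_+$ is the right derivative. By concavity, $\Delta$ bounds the expected price of robustness $\mathbb E[v(\overline\gamma)-v(\underline\gamma)]$.

In turn, $\Delta$ is controlled by the spread of the costs. Let $R$ be the largest difference between two scenario costs at a common $x\in\mathbb X$. Then $|G(\mathbf p)-G(\mathbf p')|\le\frac R2\|\mathbf p-\mathbf p'\|_1$. It follows that

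$$
\Delta\le(\mathbb ER^2)^{1/2} \tag{3}
$$

in two cases. The first is DRSP-V with $\Gamma=[0,1]$, since then $v(\gamma)-v(0)\le R\gamma$. The second is any $D$ with $\Gamma=[\gamma,2\gamma]$, since $\gamma v'_+(\gamma)\le v(\gamma)-v(0)\le R$.

## 4 Stability of effective scenarios

### 4.1 Main results

Theorems 1–3 and Corollary 1 suppose Assumptions 1 and 2. Expectations of suprema may be read as outer expectations, since the proofs bound them by measurable quantities.

**Theorem 1** (Identification from approximate solutions) *Fix $\gamma\ge0$ and $\eta\in(0,1]$. Let $\varepsilon\ge0$ be a tolerance, which may depend measurably on $\mathbf b$. With suprema taken over all $\mathbf p\in\mathcal P_\gamma^*(\varepsilon)$ and $\mathbf p^*\in\mathcal P_\gamma^*$,*

$$
\mathbb E\sup\mathbb Q\big(\mathcal C_\eta(\mathbf p,\mathbf p^*)\big)\le3\sqrt{\frac{\kappa\,\mathbb E\varepsilon}{\theta\eta\sigma}}.
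$$

*If $\theta=1$, then also $\mathbb E\sup\|\mathbf p-\mathbf p^*\|_1\le3\sqrt{\kappa\,\mathbb E\varepsilon/\sigma}$.*

The supremum is inside the expectation, so the bound applies to any algorithm that returns a member of $\mathcal P^*_\gamma(\varepsilon)$. For the decomposition method of [16], some convex combination of the generated distributions is such a member, with $\varepsilon$ equal to the current optimality gap. This follows from the minimax theorem applied to the master problem. The bound also covers modeling errors. If every cost is changed by at most $\varepsilon/2$, in any way, the new least favorable distributions lie in $\mathcal P_\gamma^*(\varepsilon)$.

**Theorem 2** (Effective sets) *Almost surely, the following holds for all $\gamma\ge0$ simultaneously. The members of $\mathcal P^*_\gamma$ have a common support $\mathcal E(\gamma)$, and a set is effective if and only if it meets $\mathcal E(\gamma)$. In particular, unions of ineffective sets are ineffective. If $\theta=1$, then $\mathcal P_\gamma^*$ consists of a single distribution $\mathbf p^*(\gamma)$.*

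**Theorem 3** (Number of reversals) *For every interval $\Gamma$, with $\Delta$ as in (2), and every $\eta\in(0,1]$,*

$$
\mathbb E\sum_\omega q_\omega N_\omega(\eta)\le6\sqrt{\frac{\kappa\Delta}{\theta\eta\sigma}}.
$$

*If $\theta=1$, the path $\gamma\mapsto\mathbf p^*(\gamma)$, $\gamma\in\Gamma$, has expected $\ell_1$-length at most $6\sqrt{\kappa\Delta/\sigma}$.*

For DRSP-V, the threshold affects at most $m+1$ scenarios at any level. This yields a statement about the effective sets themselves.

**Corollary 1** *Consider DRSP-V with uniform $\mathbf q$ and $\Gamma=[0,1]$, and suppose $\Delta<\infty$. Put $\bar N=\frac1n\sum_\omega N_\omega(1)$, so that $\mathbb E\bar N\le6\sqrt{2(m+2)\Delta/(\theta\sigma)}$. Almost surely there are sets $\mathcal E'(\gamma)$ such that*

*(i) $\mathcal E'(\gamma)$ and $\mathcal E(\gamma)$ differ in at most $m+1$ scenarios, for every $\gamma\in[0,1]$;*

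*(ii) the average scenario enters or leaves $\mathcal E'(\gamma)$ at most $\bar N$ times.*

*Consequently, along any $T$ increasing levels, the average scenario enters or leaves $\mathcal E(\gamma)$ at most $\bar N+2(m+1)T/n$ times.*

**Theorem 4** (Sharpness) *There are absolute constants $c_1,c_2>0$ such that the following holds for all $m\ge22$ and $\sigma>0$. Both parts concern instances of DRSP-V with $m$ variables, linear costs, a polytope $\mathbb X$, and additive exponential noise of mean $\sigma$.*

*(i) For every $B\ge1500\sigma$ and $\eta\in(0,1]$, some instance has $\Delta\le2B$ on $\Gamma=[0,1]$ and*

$$
\mathbb E\sum_\omega q_\omega N_\omega(\eta)\ge c_1\sqrt{\frac{mB}{\eta\sigma}}.
$$

*(ii) For some instance and level $\gamma$, with probability at least $0.45$, the set $\mathcal P_\gamma^*(c_2\sigma/m)$ contains a distribution at $\ell_1$-distance at least $1/16$ from $\mathbf p^*(\gamma)$.*

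Thus, for $\theta=1$ and $k=0$, Theorem 3 has the right order jointly in $m$, $\Delta/\sigma$ and $\eta$. Letting $\eta\to0$ shows that no such bound holds without a threshold. By part (ii) and Theorem 1, $\sigma/m$ is the right order of accuracy for locating $\mathbf p^*$ within a small constant.

### 4.2 Certificates: formulation and notation

The proofs use dual solutions that remain feasible when $\mathbf b$ changes. A *certificate* is a tuple $y=(\mathbf p,a_0,a_1,\dots,a_n)$ such that

- $\mathbf p$ is a probability vector;
- $a_0$ is an affine function of $x$ with $a_0\le0$ on $\mathbb X$;
- each $a_\omega$ is an affine function with $a_\omega\le p_\omega h_\omega$ on $\mathbb X\times\mathbb R$;
- the $x$-gradients of $a_0,\dots,a_n$ sum to zero.

Its *value*

$$
\operatorname{val}(y,\mathbf b):=a_0(x)+\sum_\omega a_\omega(x,b_\omega)
$$

does not depend on $x$. It is affine in $\mathbf b$, and we call its gradient $\mathbf z(y)$ the *price vector* of $y$. A certificate is *tight* at $\mathbf b$ if its value is $G(\mathbf p)$.

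A *penalty* is a convex, nondecreasing, lower semicontinuous function $\chi:[0,\infty)\to[0,\infty]$ with $\chi(0)<\infty$. We set $\chi(\infty)=\infty$. For a penalty that does not depend on $\mathbf b$, define

$$
J(y,\mathbf b):=\operatorname{val}(y,\mathbf b)-\chi(D(\mathbf p)),\qquad W(\mathbf b):=\sup_yJ(y,\mathbf b).
$$

A certificate is *$\varepsilon$-optimal* if $J(y,\mathbf b)\ge W(\mathbf b)-\varepsilon$, and *optimal* if this holds with $\varepsilon=0$.

### 4.3 Proofs

#### 4.3.1 Preliminary results for certificates

**Lemma 1** *Every certificate satisfies $\operatorname{val}(y,\mathbf b)\le G(\mathbf p)$ and $0\le z_\omega\le p_\omega$. For all $\mathbf p$ and $\mathbf b$ there is a tight certificate. If $y$ is tight and $b_\omega\in I_\omega$, then $z_\omega\ge\theta p_\omega$.*

*Proof* Let $\bar x$ attain $G(\mathbf p)$. Evaluating the value at $\bar x$ gives the first inequality. The bounds on $z_\omega$ follow by letting $t\to\pm\infty$ in

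$$
a_\omega(\bar x,t)\le p_\omega\big(h_\omega(\bar x,0)+t_+\big).
$$

By optimality of $\bar x$ and subdifferential calculus [20, Sects. 23, 27], there are subgradients $(g_\omega,g'_\omega)$ of $h_\omega$ at $(\bar x,b_\omega)$ such that $\nu=-\sum_\omega p_\omega g_\omega$ lies in the normal cone of $\mathbb X$ at $\bar x$. Let $a_\omega$ be $p_\omega$ times the corresponding affine minorant, and let $a_0(x)=\nu\cdot(x-\bar x)$. This certificate is tight.

Any tight certificate has $a_\omega(\bar x,b_\omega)=p_\omega h_\omega(\bar x,b_\omega)$. Hence $z_\omega$ is a subgradient of $p_\omega h_\omega(\bar x,\cdot)$ at $b_\omega$, which proves the last claim. □

It follows that $W(\mathbf b)=\max_{\mathbf p}\{G(\mathbf p)-\chi(D(\mathbf p))\}$, and that the optimal certificates are the tight certificates of the maximizers. The function $W$ is finite. As a supremum of affine functions with gradients in $[0,1]^n$, it is convex and has partial slopes in $[0,1]$. The price vector of an optimal certificate is a subgradient of $W$.

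The price vector of an $\varepsilon$-optimal certificate satisfies the subgradient inequality along each axis with error at most $\varepsilon$. The next lemma is the central step. It shows that these $n$ errors sum to at most $\kappa\varepsilon$.

**Lemma 2** *Let $y'$ be $\varepsilon$-optimal at $\mathbf b$, with price vector $\mathbf z'$. There are $\varepsilon_\omega\ge0$ with $\sum_\omega\varepsilon_\omega\le\kappa\varepsilon$ such that*

$$
W(\mathbf b+u\mathbf e_\omega)\ge W(\mathbf b)+uz'_\omega-\varepsilon_\omega\qquad\text{for all }u\in\mathbb R,\ \omega\in\Omega. \tag{4}
$$

*Proof* Let $y$ be optimal, and use primes for the components of $y'$. We split the passage from $y$ to $y'$ into moves that each involve at most $\kappa$ scenarios and can be combined freely.

*Step 1: elementary pieces.* Both $D(\mathbf p)$ and $D(\mathbf p')$ are finite. Let $\pi,\pi'$ be optimal couplings in (1). View $\pi'-\pi$ as a flow on the bipartite graph of rows and columns, with each edge oriented according to its sign. This flow is conserved at every row.

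By flow decomposition [2, Chap. 3], a nonnegative flow is a sum of flows on directed cycles and on directed paths from supply nodes to demand nodes. Thus $\pi'-\pi=\sum_jE^j$, where each $E^j$ has zero row sums and agrees in sign with $\pi'-\pi$ wherever it is nonzero. The vector $\mathbf d^j$ of column sums of $E^j$ has at most two nonzero entries, and these agree in sign with $\mathbf p'-\mathbf p$.

We attach to each piece $j$ a vector of *shares* $s^j\in[0,1]^{\{0\}\cup\Omega}$. Put $s^j_\omega=d^j_\omega/(p'_\omega-p_\omega)$ if $p'_\omega\ne p_\omega$, and let the other entries be zero. For the index $0$, and for each $\omega$ with $p'_\omega=p_\omega$, add one further piece with $E^j=0$, share 1 at that index, and share 0 elsewhere. Then $\sum_js^j=\mathbf 1$, and every piece has positive shares in at most two scenarios.

For a vector $t=(t_j)$ with entries in $[0,1]$, put $s(t)=\sum_jt_js^j$ and

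$$
\pi(t)=\pi+\sum_jt_jE^j,\qquad p_\omega(t)=p_\omega+s_\omega(t)(p'_\omega-p_\omega),\qquad a_i(t)=a_i+s_i(t)(a_i'-a_i).
$$

The entries of $\pi(t)$ lie between those of $\pi$ and $\pi'$. So $\pi(t)\in\Pi(\mathbf q,\mathbf p(t))$, and $\mathbf p(t)$ is a probability vector. Taking convex combinations gives $a_\omega(t)\le p_\omega(t)h_\omega$ on $\mathbb X\times\mathbb R$ and $a_0(t)\le0$ on $\mathbb X$.

*Step 2: linear conditions.* Define the linear function

$$
L(t)=\sum_\omega s_\omega(t)\big(\phi_\omega(p_\omega')-\phi_\omega(p_\omega)\big)+\langle C,\pi(t)-\pi\rangle,
$$

and impose

$$
\sum_{i=0}^ns_i(t)\nabla_x(a_i'-a_i)=0,\qquad A(\mathbf p(t)-\mathbf p)=s_0(t)A(\mathbf p'-\mathbf p),\qquad L(t)=s_0(t)L(\mathbf 1). \tag{5}
$$

These are $m+k+1$ homogeneous linear equations in $t$, and $t=\mathbf 1$ solves them.

Suppose that $t$ solves (5) and has entries in $[0,1]$. The first condition makes $y(t)=(\mathbf p(t),a_0(t),\dots,a_n(t))$ a certificate. The other two, together with convexity of $\phi_\omega$ and $\psi$, give

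$$
D(\mathbf p(t))\le(1-s_0(t))D(\mathbf p)+s_0(t)D(\mathbf p').
$$

Since $\chi$ is convex and nondecreasing,

$$
J(y(t),\mathbf b)\ge W(\mathbf b)-\Lambda(t), \tag{6}
$$

where

$$
\Lambda(t)=s_0(t)\big[(a_0-a_0')(0)+\chi(D(\mathbf p'))-\chi(D(\mathbf p))\big]+\sum_\omega s_\omega(t)(a_\omega-a_\omega')(0,b_\omega).
$$

The function $\Lambda$ is linear, and $\Lambda(\mathbf 1)=J(y,\mathbf b)-J(y',\mathbf b)\le\varepsilon$.

*Step 3: decomposition.* The nonnegative solutions of (5) form a pointed polyhedral cone whose extreme rays have at most $m+k+2$ nonzero entries. Hence $\mathbf 1=\sum_lt^l$, where each $t^l\ge0$ solves (5) and has $s_\omega(t^l)>0$ for at most $\kappa$ scenarios. Any sum of some of the $t^l$ solves (5) and has entries in $[0,1]$. In particular, (6) and the definition of $W$ imply $\Lambda(t^l)\ge0$.

Let $t^{(\omega)}$ be the sum of those $t^l$ with $s_\omega(t^l)>0$, and put $\varepsilon_\omega=\Lambda(t^{(\omega)})\ge0$. Each $t^l$ is used for at most $\kappa$ scenarios, so $\sum_\omega\varepsilon_\omega\le\kappa\varepsilon$. Since $s_\omega(t^{(\omega)})=1$, the certificate $y(t^{(\omega)})$ has price $z'_\omega$ in coordinate $\omega$. Evaluating it at $\mathbf b+u\mathbf e_\omega$ and using (6) gives (4). □

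We now bring in the randomness. For a fixed vector of caps $\mathbf c\in[0,1]^n$, $\mathbf c\neq\mathbf 0$, let $\mathbf z\wedge\mathbf c$ denote the coordinatewise minimum, and put $\mu=\min\{1,\sum_\omega c_\omega\}$.

**Lemma 3** *Fix a penalty and caps $\mathbf c$. For each $u\in(0,\sigma]$ there is a random variable $S_u\ge0$ with $\mathbb ES_u\le9\mu u^2/(4\sigma)$ such that*

$$
\|\mathbf z'\wedge\mathbf c-\mathbf z\wedge\mathbf c\|_1\le\frac{\kappa\varepsilon+S_u}{u} \tag{7}
$$

*for every $\varepsilon\ge0$, every price vector $\mathbf z$ of an optimal certificate, and every price vector $\mathbf z'$ of an $\varepsilon$-optimal certificate. Consequently, for any random tolerance $\varepsilon$,*

$$
\mathbb E\sup_{\mathbf z,\mathbf z'}\|\mathbf z'\wedge\mathbf c-\mathbf z\wedge\mathbf c\|_1\le3\sqrt{\kappa\mu\,\mathbb E\varepsilon/\sigma}. \tag{8}
$$

*Proof* Fix all coordinates of $\mathbf b$ except $\omega$. Let $\zeta_\omega(\cdot)$ be the right derivative of $W$ in that coordinate, and let $\bar\zeta_\omega=\zeta_\omega\wedge c_\omega$. Both functions are nondecreasing. Define

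$$
S_u=\sum_\omega\int_0^u\big[\bar\zeta_\omega(b_\omega+s)-\bar\zeta_\omega(b_\omega-s)\big]\,ds.
$$

Suppose $z'_\omega\ge z_\omega$. The function $s\mapsto z'_\omega-\zeta_\omega(b_\omega+s)$ is nonincreasing. By (4), its integral over any interval $[0,u']$ is at most $\varepsilon_\omega$. So the integral of its positive part over $[0,u]$ is also at most $\varepsilon_\omega$. For $s>0$ we have $z_\omega\ge\zeta_\omega(b_\omega-s)$, and therefore

$$
z'_\omega\wedge c_\omega-z_\omega\wedge c_\omega\le\big(z_\omega'-\zeta_\omega(b_\omega+s)\big)_++\bar\zeta_\omega(b_\omega+s)-\bar\zeta_\omega(b_\omega-s).
$$

The case $z'_\omega<z_\omega$ is symmetric, with $(\zeta_\omega(b_\omega-s)-z'_\omega)_+$ as the first term on the right. Integrating over $s\in[0,u]$ and summing over $\omega$ proves (7).

To bound $\mathbb ES_u$, put $\bar F(\tau)=\Pr\{b_\omega>\tau\}+1/n$. By Assumption 2, $\ln\bar F$ is $1/\sigma$-Lipschitz. Hence

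$$
\Pr\{b_\omega+s>\tau\}-\Pr\{b_\omega-s>\tau\}=\bar F(\tau-s)-\bar F(\tau+s)\le2\sinh(s/\sigma)\,\bar F(\tau).
$$

Condition on the other coordinates, and write $\bar\zeta_\omega=\int_0^{c_\omega}\mathbf 1\{\zeta_\omega>r\}\,dr$. Each set $\{\zeta_\omega>r\}$ is empty, the whole line, or an upper half-line. Therefore

$$
\mathbb E\big[\bar\zeta_\omega(b_\omega+s)-\bar\zeta_\omega(b_\omega-s)\big]\le2\sinh(s/\sigma)\big(\mathbb E\bar\zeta_\omega(b_\omega)+c_\omega/n\big).
$$

Almost surely $W$ is differentiable at $\mathbf b$. Its gradient is then a price vector, whose entries sum to at most 1. Thus $\sum_\omega\mathbb E\bar\zeta_\omega(b_\omega)\le\mu$. Also $\sum_\omega c_\omega/n\le\mu$. For $u\le\sigma$ we obtain

$$
\mathbb ES_u\le4\mu\sigma\big(\cosh(u/\sigma)-1\big)\le\frac{9\mu u^2}{4\sigma}.
$$

For (8), take $u=\frac23\sqrt{\kappa\sigma\,\mathbb E\varepsilon/\mu}$ in (7), or let $u\to0$ if $\mathbb E\varepsilon=0$. If this $u$ exceeds $\sigma$, the right side of (8) exceeds the trivial bound $2\mu$. □

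#### 4.3.2 Proof of the identification bound

*Proof of Theorem 1* Let $\chi$ be zero on $[0,\gamma]$ and infinite beyond. Tight certificates of $\mathbf p^*$ and $\mathbf p$ are then optimal and $\varepsilon$-optimal, respectively.

Take $\mathbf c=\theta\eta\mathbf q$, so that $\mu=\theta\eta$. If $\omega\in\mathcal C_\eta(\mathbf p,\mathbf p^*)$, Lemma 1 shows that one of the two prices of $\omega$ is zero and the other is at least $c_\omega$. So the norm in (8) is at least $\theta\eta\,\mathbb Q(\mathcal C_\eta(\mathbf p,\mathbf p^*))$, which gives the first claim.

If $\theta=1$, tight certificates have $\mathbf z=\mathbf p$. The second claim is then (8) with $\mathbf c=\mathbf 1$. □

#### 4.3.3 Proofs for varying levels of robustness

Increasing $\gamma$ by $\delta$ can make the old solution suboptimal by order $\delta$. The resulting errors of order $\sqrt\delta$ cannot be summed along the path. We therefore use a parameter for which the loss is of order $\delta^2$.

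Fix $\Gamma=[\underline\gamma,\overline\gamma]$ and $\alpha>0$. For $s\in\mathbb R$ define

$$
\chi_s(d)=\min\Big\{\frac\alpha2(\gamma-s)^2:\ \gamma\in\Gamma,\ \gamma\ge d\Big\},\qquad g(s)=\operatorname*{arg\,max}_{\gamma\in\Gamma}\Big\{v(\gamma)-\frac\alpha2(\gamma-s)^2\Big\}.
$$

Each $\chi_s$ is a penalty that does not depend on $\mathbf b$. Maximizing jointly over $\mathbf p$ and $\gamma$ shows that its optimal certificates are exactly the tight certificates of the members of $\mathcal P^*_{g(s)}$.

The random function $g$ is a proximal map, so it is nondecreasing and 1-Lipschitz. For $\gamma\in\Gamma$ with $v'_+(\gamma)<\infty$, the optimality condition gives

$$
g\big(\gamma-v_+'(\gamma)/\alpha\big)=\gamma. \tag{9}
$$

Also $g(\overline\gamma)=\overline\gamma$.

The objectives defining $g(s)$ and $g(s')$ differ by $\alpha(s-s')\gamma$ plus a constant. Hence a certificate that is optimal for $\chi_{s'}$ is $\varepsilon$-optimal for $\chi_s$, with

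$$
\varepsilon=\alpha(s-s')\big(g(s)-g(s')\big)\le\alpha(s-s')^2. \tag{10}
$$

**Lemma 4** *Almost surely, for every $s\in\mathbb R$, all optimal certificates for $\chi_s$ have the same price vector $\mathbf Z(s)$, and $\mathbf Z$ is continuous.*

*Proof* Fix $\rho>0$ and a bounded interval of values of $s$. Divide it into $O(1/\delta)$ closed cells of length $\delta$. Call a cell *bad* if an optimal price vector at one of its points is at $\ell_1$-distance more than $\rho$ from an optimal price vector at its right endpoint.

By (10), we may apply (7) with $\mathbf c=\mathbf 1$, $\varepsilon=\alpha\delta^2$ and $u=2\kappa\varepsilon/\rho$. This $u$ is at most $\sigma$ for small $\delta$. A bad cell has $S_u>u\rho/2$, and by Markov's inequality this has probability at most $9\kappa\alpha\delta^2/(\sigma\rho^2)$. So the probability that some cell is bad is $O(\delta)$.

Letting $\delta\to0$ along a sequence, we see that almost surely some division has no bad cell. The optimal price vectors in a relative neighborhood of any point of the interval then form a set of diameter at most $4\rho$. Countably many choices of $\rho$ and of the interval complete the proof. □

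*Proof of Theorem 2* Apply Lemma 4 with $\Gamma=[0,i]$ for $i=1,2,\dots$. By (9), every positive level equals $g(s)$ for some $i$ and $s$. Level zero is covered by (8) with $\varepsilon=0$, $\mathbf c=\mathbf 1$ and the penalty used for Theorem 1.

Thus, almost surely, at each level $\gamma$ all tight certificates of least favorable distributions share one price vector $\mathbf z(\gamma)$. By Lemma 1,

$$
\theta\mathbf p\le\mathbf z(\gamma)\le\mathbf p\qquad\text{for all }\mathbf p\in\mathcal P_\gamma^*. \tag{11}
$$

So these distributions have the same support, and they coincide if $\theta=1$. Proposition 1 gives the remaining claims. □

*Proof of Theorem 3* We may assume $\Delta<\infty$. Fix caps $\mathbf c$, and let $\mathcal L$ be the $\ell_1$-length of $\gamma\mapsto\mathbf z(\gamma)\wedge\mathbf c$ on $\Gamma$. We show that

$$
\mathbb E\mathcal L\le6\sqrt{\kappa\mu\Delta/\sigma}. \tag{12}
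$$

Put $Y=|\Gamma|+v_+'(\underline\gamma)/\alpha$ and $H=(\mathbb EY^2)^{1/2}$. By (9), $g$ maps $[\overline\gamma-Y,\overline\gamma]$ monotonically onto $\Gamma$, and it is constant to the left of this interval. So $\mathcal L$ is the length of the continuous curve $s\mapsto\mathbf Z(s)\wedge\mathbf c$, $s\le\overline\gamma$.

Let $s_j=\overline\gamma-j\delta$ for $j\ge0$, and let $\mathcal L_\delta$ be the length of the polygon inscribed at these points. Put

$$
\varepsilon_j=\alpha\delta\big(g(s_j)-g(s_{j+1})\big).
$$

Then $\sum_j\varepsilon_j=\alpha\delta|\Gamma|$, and $\varepsilon_j=0$ unless $j\delta<Y$. By (8) and (10),

$$
\mathbb E\mathcal L_\delta\le3\sqrt{\kappa\mu/\sigma}\,\sum_j\sqrt{\mathbb E\varepsilon_j}.
$$

Use the weights $w_j=1+(j\delta/H)^2$. They satisfy

$$
\sum_j\frac1{w_j}\le1+\frac{2H}{\delta},\qquad \mathbb E\sum_jw_j\varepsilon_j\le\alpha\delta|\Gamma|\,\mathbb E\Big[1+\frac{Y^2}{H^2}\Big]=2\alpha\delta|\Gamma|.
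$$

By the Cauchy–Schwarz inequality,

$$
\Big(\sum_j\sqrt{\mathbb E\varepsilon_j}\Big)^2\le2\alpha\delta|\Gamma|+4\alpha H|\Gamma|\le2\alpha\delta|\Gamma|+4\alpha|\Gamma|^2+4\Delta.
$$

Along $\delta=2^{-i}$, the lengths $\mathcal L_\delta$ increase to $\mathcal L$. Since $\mathcal L$ does not depend on $\alpha$, we may then let $\alpha\to0$. This proves (12).

The $\ell_1$-length of a curve is the sum of the total variations of its coordinates. Take $\mathbf c=\theta\eta\mathbf q$. By (11), each reversal of $\omega$ moves its capped price between $0$ and $c_\omega$. Hence $\mathcal L\ge\theta\eta\sum_\omega q_\omega N_\omega(\eta)$, and (12) with $\mu=\theta\eta$ gives the first claim. The second is (12) with $\mathbf c=\mathbf 1$. □

*Proof of Corollary 1* We first show that almost surely no $m+2$ scenarios have equal cost at any $x\in\mathbb X$. Fix $m+2$ scenarios and restrict each $b_\omega$ to a bounded part of $I_\omega$. By Assumption 1, the equations $h_\omega(x,b_\omega)=\tau$ determine these parameters as Lipschitz functions of $(x,\tau)\in\mathbb R^{m+1}$, wherever they are solvable. Their solutions therefore form a null set in $\mathbb R^{m+2}$.

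Now fix a level, an optimal $x$, and a least favorable $\mathbf p$. All scenarios with $0<p_\omega<q_\omega$ have the same cost at $x$. Otherwise a small transfer between two of them would raise the expected cost and leave the total variation distance unchanged. So at most $m+1$ scenarios are effective without being 1-effective.

For each $\omega$, the levels at which it is ineffective or 1-effective split into at most $N_\omega(1)+1$ consecutive blocks of one type. Extend these blocks to intervals that partition $[0,1]$, and let $\omega\in\mathcal E'(\gamma)$ on the intervals of effective type. This gives (i) and (ii). Along $T$ levels, each disagreement between $\mathcal E$ and $\mathcal E'$ adds at most two changes. □

## 5 Illustration

### 5.1 Sampled capacity expansion

Suppose that capacities $x\ge0$ of $m$ generators are chosen at a convex cost, with $\sum_ix_i\le U$ on $\mathbb X$. Scenario $\omega$ specifies availabilities $r_{\omega i}\in[0,1]$ and a demand $d_\omega$. The unit operating costs are $0<o_1\le\dots\le o_m$, and unmet demand costs $o_0>o_m$ per unit. By linear programming duality, the recourse cost is

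$$
\max_{0\le u\le o_0}\Big\{ud_\omega-\sum_ir_{\omega i}x_i(u-o_i)_+\Big\}.
$$

Draw $n$ equally weighted scenarios. Let the demands be independent exponential variables with mean $\bar d$, independent of the availabilities. Given the availabilities, our assumptions hold with $b_\omega=o_0d_\omega$, $I_\omega=(0,\infty)$, $\theta=o_1/o_0$ and $\sigma=o_0\bar d$. No artificial perturbation is needed.

Here $R\le o_0U+\max_\omega b_\omega$, and this maximum has $L^2$-norm at most $\sigma(\ln n+2)$. For DRSP-V, (3) and Corollary 1 give

$$
\mathbb E\bar N\le6\sqrt{2(m+2)\,\frac{o_0}{o_1}\Big(\frac U{\bar d}+\ln n+2\Big)}.
$$

### 5.2 Managerial insights

In [16], scenarios are compared by the fraction of a grid of levels at which they are effective. Corollary 1 bounds the influence of the grid on this statistic.

Divide $[0,1]$ into $T$ equal intervals and choose one level in each. The membership of $\omega$ in $\mathcal E'(\gamma)$ is nonconstant on at most $N_\omega(1)$ of these intervals. Hence, on average over the scenarios, the fraction computed on the grid differs from the fraction over all of $[0,1]$ by at most

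$$
\frac{\bar N}T+\frac{2(m+1)}n.
$$

In Example 1, by contrast, the grids of odd-indexed and even-indexed levels rank scenarios 1 and 2 in opposite orders, however large $K$ is.

## 6 Discussion and future research

We studied whether the effective scenarios of a convex DRSP survive numerical error and changes in the level of robustness. Our conclusions are as follows.

- For arbitrary data they need not, even with four scenarios.
- Under Assumptions 1 and 2, both effects are bounded by the square root of the decision dimension times a ratio of scales. The number of scenarios and the size of the recourse problem enter only through these scales and $\theta$.
- For additive noise and no moment terms, the reversal bound cannot be improved by more than a constant.

The results have limits. The constants are conservative, so the bounds describe orders of magnitude. The ambiguity set must not depend on the random parameters, which excludes transport costs computed from those same parameters. The costs must increase with the parameters, which excludes demand in models where a surplus is costly. It would be useful to remove the last two restrictions.

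The polytope in our lower bound may have exponentially many facets, and we do not know whether a better reversal bound holds for polytopes of polynomial size. Integer decisions and multistage problems also remain open.

## Appendix

### A-1 Proof of Theorem 4

We replace the two alternating patterns of Example 1 by random codes. As in the random energy model [7], the best words of two codes have nearly equal scores but are far apart.

*Construction.* Put

$$
\ell=\lfloor m/2\rfloor-1\ge10,\qquad r=\lfloor\ell/10\rfloor\ge\frac m{46},\qquad K=\Big\lfloor\sqrt{\frac{rB}{160\,\eta\sigma}}\Big\rfloor\ge3.
$$

There are $n=2\ell+2$ scenarios. For each $i\le\ell$, two *coded* scenarios $(i,0)$ and $(i,1)$ have nominal probability $1/(4\ell)$ each. A scenario "res" has nominal probability $1/2$, and a scenario "snk" has nominal probability $0$. The costs are $x_\omega+b_\omega$. If $m$ is odd, one variable is unused.

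Let $\gamma_j=\frac12+\frac j{4K}$ for $j=1,\dots,K$. For a word $w\in\{0,1\}^\ell$, let $\mathbf p(w,j)$ give probability $\eta/(4\ell)$ to each $(i,w_i)$ and zero to each $(i,1-w_i)$. It gives $\gamma_j$ to snk and $1-\eta/4-\gamma_j$ to res. Its total variation distance from $\mathbf q$ is $\gamma_j$.

Define the score $Y(w)=\frac\eta{4\ell}\sum_ib_{(i,w_i)}$. Let $e(M)$ be the expected largest score among $M$ independent uniform words, with the expectation also over $\mathbf b$. Then $e(1)=\eta\sigma/4$, and $e(M)\le3\eta\sigma/8$ for all $M$. So some $M\in\{1,2,4,\dots,2^{r-1}\}$ satisfies

$$
e(2M)-e(M)\le\frac{\eta\sigma}{8r}. \tag{A-1}
$$

Independently of $\mathbf b$, draw codes $\mathcal W_1,\dots,\mathcal W_K$, each consisting of $M$ independent uniform words. Put $\varrho(\gamma)=B(\gamma-\gamma^2/2)$ and

$$
\mathbb X=\big\{x:\ \|x\|_\infty\le\bar U,\quad \mathbf q\cdot x\ge0,\quad \mathbf p(w,j)\cdot x\ge\varrho(\gamma_j)\ \text{ for all } j\text{ and } w\in\mathcal W_j\big\}.
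$$

The constant $\bar U\ge B$ is chosen below. The set $\mathbb X$ contains $B\mathbf 1$. Let $\mathcal B$ be the event that $2B+3\max_\omega b_\omega\le\bar U$.

*The bound on $\Delta$.* On $\mathcal B$, the point

$$
x=-\mathbf b+(\mathbf q\cdot\mathbf b)\mathbf 1+(B+b_{\rm snk})\mathbf e_{\rm snk}
$$

is feasible. Indeed, $\mathbf q\cdot x=0$. Also $\mathbf p(w,j)\cdot x\ge B\gamma_j$, because $\mathbf b\ge\mathbf 0$ and $\mathbf p(w,j)\le\mathbf q$ outside snk. So $v(\gamma)\le\mathbf q\cdot\mathbf b+(B+b_{\rm snk})\gamma$. Since $v(0)\ge\mathbf q\cdot\mathbf b$, we get $v'_+(0)\le B+b_{\rm snk}$ on $\mathcal B$.

Outside $\mathcal B$ we have $v'_+(0)\le R\le4B+7\max_\omega b_\omega$. By dominated convergence, we can fix $\bar U$ so large that $\Pr(\mathcal B)\ge0.996$ and $\Delta\le2B$ for every choice of codes.

*Least favorable distributions.* Let $w^j$ be a word of largest score in $\mathcal W_j$. Put $Y_j=Y(w^j)$ and $\mathbf p^j=\mathbf p(w^j,j)$. Call $j$ *good* if

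$$
Y_l-Y_j\le\frac B2(\gamma_l-\gamma_j)^2=\frac{B(l-j)^2}{32K^2}\qquad\text{for all }l.
$$

For $l\ne j$ we have $\mathbb E(Y_l-Y_j)_+=e(2M)-e(M)$. By (A-1) and Markov's inequality, $j$ fails to be good with probability at most

$$
\sum_{l\ne j}\frac1{40(l-j)^2}<0.083.
$$

Let $\bar b$ be $1/(4\ell)$ times the sum of the $b_\omega$ over the coded scenarios. Let $\mathcal A$ be the event that $\mathcal B$ holds, $\bar b\le B/8$ and $b_{\rm res}\le B/4$. Markov's inequality gives $\Pr(\mathcal A)\ge0.99$.

We claim that if $\mathcal A$ holds and $j$ is good, then $\mathbf p^j$ is least favorable at level $\gamma_j$. Put

$$
\lambda=B(1-\gamma_j)+b_{\rm snk}-b_{\rm res}\ge0,\qquad \tau=\frac{B\gamma_j^2}2+Y_j+\Big(1-\frac\eta4\Big)b_{\rm res},
$$

and let $x=-\mathbf b+\tau\mathbf 1+\lambda\mathbf e_{\rm snk}$. Then $\|x\|_\infty\le\bar U$ and $\mathbf q\cdot x\ge B/8-\bar b\ge0$. For $w\in\mathcal W_l$,

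$$
\mathbf p(w,l)\cdot x=\varrho(\gamma_l)+\frac B2(\gamma_l-\gamma_j)^2+Y_j-Y(w)\ge\varrho(\gamma_l).
$$

Thus $x\in\mathbb X$. Its worst-case cost at level $\gamma_j$ is

$$
\tau+\lambda\gamma_j=\varrho(\gamma_j)+\mathbf b\cdot\mathbf p^j\le G(\mathbf p^j).
$$

This proves the claim and shows that $v(\gamma_j)=\varrho(\gamma_j)+\mathbf b\cdot\mathbf p^j$.

*Counting reversals.* The word $w^j$ is independent of $\mathcal W_{j+1}$. By Hoeffding's inequality, some word of $\mathcal W_{j+1}$ lies within Hamming distance $\ell/4$ of $w^j$ with probability at most

$$
Me^{-\ell/8}\le\tfrac12\,2^{\ell/10}e^{-\ell/8}<0.287.
$$

For $1<j<K$, let $\mathcal A_j$ be the event that $\mathcal A$ holds, the indices $j-1,j,j+1$ are good, and $w^j$ and $w^{j+1}$ differ in more than $\ell/4$ places. Then

$$
\Pr(\mathcal A_j)\ge1-0.01-3(0.083)-0.287>0.45.
$$

By Theorem 2, on $\mathcal A_j$ almost surely scenarios of total nominal probability at least $1/8$ reverse between $\gamma_j$ and $\gamma_{j+1}$. Averaged over the codes, $\mathbb E\sum_\omega q_\omega N_\omega(\eta)$ is therefore at least $0.45(K-2)/8$. Some fixed choice of codes attains this bound. Since $K-2\ge\frac14\sqrt{rB/(160\eta\sigma)}$ and $r\ge m/46$, part (i) follows.

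*Approximate solutions.* Take $\eta=1$ and $B=1500\sigma$. Fix codes for which $\mathcal A_2$ has probability at least $0.45$. The distribution $\mathbf p=\frac12(\mathbf p^1+\mathbf p^3)$ lies in $\mathcal P_{\gamma_2}$. On $\mathcal A_2$, concavity of $G$ and goodness of the indices 1 and 3 give

$$
v(\gamma_2)-G(\mathbf p)\le\frac B{32K^2}+Y_2-\frac{Y_1+Y_3}2\le\frac B{16K^2}\le\frac{18\sigma}r.
$$

The last step uses $K\ge\frac34\sqrt{rB/(160\sigma)}$. Each place where $w^2$ and $w^3$ differ contributes at least $1/(4\ell)$ to $\|\mathbf p-\mathbf p^2\|_1$. So this distance is at least $1/16$, which proves part (ii). □

## References

1. Abernethy, J., Lee, C., Tewari, A.: Fighting bandits with a new kind of smoothness. In: Advances in Neural Information Processing Systems 28 (2015)
2. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows. Prentice Hall (1993)
3. Arpón, S., Homem-de-Mello, T., Pagnoncelli, B.: Scenario reduction for stochastic programs with Conditional Value-at-Risk. Math. Program. **170**, 327–356 (2018)
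4. Bayraksan, G., Love, D.K.: Data-driven stochastic programming using phi-divergences. In: Tutorials in Operations Research, INFORMS, pp. 1–19 (2015)
5. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
7. Derrida, B.: Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B **24**, 2613–2626 (1981)
8. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
9. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168–195 (2012)
10. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**, 291–307 (2005)
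11. Kuhn, D., Shafiee, S., Wiesemann, W.: Distributionally robust optimization (2024). arXiv:2411.02549
12. Li, Y., Singer, Y.: The well tempered Lasso (2018). arXiv:1806.03190
13. Meng, L., Cory-Wright, R., Wiesemann, W.: A shrinkage path heuristic for Wasserstein distributionally robust optimization (2026). arXiv:2608.14336
14. Murota, K.: Discrete Convex Analysis. SIAM (2003)
15. Portnoy, S.: Asymptotic behavior of the number of regression quantile breakpoints. SIAM J. Sci. Stat. Comput. **12**, 867–883 (1991)
16. Rahimian, H., Bayraksan, G., Homem-de-Mello, T.: Identifying effective scenarios in distributionally robust stochastic programs with total variation distance. Math. Program. **173**, 393–430 (2019)
17. Rahimian, H., Bayraksan, G., Homem-de-Mello, T.: Controlling risk and demand ambiguity in newsvendor models. Eur. J. Oper. Res. **279**, 854–868 (2019)
18. Rahimian, H., Bayraksan, G., Homem-de-Mello, T.: Effective scenarios in multistage distributionally robust optimization with a focus on total variation distance. SIAM J. Optim. **32**, 1698–1727 (2022)
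19. Rockafellar, R.T.: The elementary vectors of a subspace of $\mathbb R^N$. In: Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press (1969)
20. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
21. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
22. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
23. Suggala, A.S., Netrapalli, P.: Online non-convex learning: following the perturbed leader is optimal. In: Algorithmic Learning Theory (2020)
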